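\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage[hidelinks]{hyperref}

\newcommand{\vek}[1]{\boldsymbol{#1}}
\newcommand{\maxbid}[1]{\operatorname{Max}[#1]}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{mainagain}{Theorem~\ref{thm:main}}

\title{A Simpler Proof That the Sybil Tax Mechanism Is Sybil-Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a diffusion auction, a seller depends on buyers to spread the news of a sale through a social network. Rewarding them for this service invites Sybil attacks, in which one buyer appears under many names. Chen, Deng, Wang, Wu and Zhao introduced the Sybil tax mechanism (STM) for selling a single item and showed that it is individually rational, non-deficit and Sybil-proof. We give a simpler proof of their theorem. We rewrite the prices of STM in terms of reachability, which an attack cannot improve, and then compare an arbitrary attack directly with the truthful report. No separate proof of incentive compatibility is needed. The proof covers every network and every external set of trusted buyers. Ties for the highest bid, which the original definition leaves unspecified, are broken by a fixed order, and we show that some such convention is necessary.
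\end{abstract}

\section{Introduction}

An auction serves the seller better when more buyers hear of it, but a buyer who has heard of it has little reason to tell her rivals. Diffusion auctions address this conflict. Each buyer reports a bid together with the neighbors she invites, and the payments are designed so that inviting everyone is in her interest. The first such design was the information diffusion mechanism (IDM) of Li et al.~\cite{IDM}.

Rewards for invitations can be abused through a Sybil attack~\cite{Douceur}. A buyer invents identities, invites them, and uses their bids and links to move the prices. Chen et al.~\cite{Chen} showed that IDM is open to this attack and proposed the Sybil tax mechanism (STM). Their main theorem states that STM is individually rational, non-deficit and Sybil-proof.

Their proof of Sybil-proofness has two stages. The first establishes incentive compatibility by sorting the buyers into four roles and examining the changes of role that a misreport can cause. The second replaces a Sybil attack by a report under a single name, using an induction and a chain of inequalities between maxima. We show that one direct comparison can replace both stages.

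\subsection{Our Contribution}

We reprove the main theorem of~\cite{Chen} for the same mechanism and the same adversary, with an arbitrary set of externally trusted buyers. Ties for the highest bid are broken by a fixed order (see Section~\ref{sec:ties}).

The proof rests on two observations. First, the selling price of STM is defined through an iteratively built set of non-Sybil agents and a union of dominator subtrees, but it is simply the highest bid in the intersection of two reachability sets (Lemma~\ref{lem:price}). An attack adds no real buyer to such a set (Lemma~\ref{lem:attack}). Second, the whole profit of an attack is bounded by the value of a single real buyer, the \emph{witness}, minus a price that the attacker cannot influence. It then suffices to check that the same witness is available to her when she is truthful.

\subsection{Related Literature}

False-name bidding in combinatorial auctions was studied by Yokoo et al.~\cite{Yokoo}. The model, the mechanism and the theorem considered here are due to Chen et al.~\cite{Chen}, whose proof is the only earlier one we know of. Xiao et al.~\cite{Xiao} give a false-name-proof network auction that pays no intermediaries, and Zhang et al.~\cite{Zhang} give randomized Sybil-proof diffusion auctions. The characterizations of truthful diffusion auctions in~\cite{LHZ,Guo} concern deviations under a single name.

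Several of our ingredients are known. The formula for a truthful buyer's utility and the telescoping of prices appear in the analysis of critical diffusion mechanisms by Li et al.~\cite{CDM}. Steps~2 and~3 of our proof play the parts of the node independence and diffusion monotonicity conditions assumed there. Chen et al.\ use the telescoping for an attacker who wins the item, and we apply it to every attacker. Finally, closure under meeting points is known in compiler theory as the iterated join~\cite{Cytron}. The ``last vertex on the path'' argument in Lemma~\ref{lem:price} is a version of the standard reason why definitions dominate their uses in static single assignment form.

\section{Preliminaries}

A seller $s$ offers one item to a finite set $N$ of buyers and has a fixed nonempty set of neighbors $r(s)\subseteq N$. Buyer $x$ has a type $\theta_x=(v_x,r(x))$, consisting of a value $v_x\ge0$ and a set of neighbors $r(x)\subseteq N$. A report has the same form, namely a bid and a set of invitees. We put $v_s=0$.

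A profile $\vek\theta$ of reports defines a network with an edge from $x$ to each member of $r(x)$. Let $G$ be the subgraph induced by the set $V$ of vertices reachable from $s$, and write $\maxbid{S}=\max_{x\in S}v_x$. Paths are directed, repeat no vertex, and may consist of one vertex. Objects computed from a second profile $\vek\theta'$ carry a prime.

\subsection{Individual Rationality and Non-deficiency}

A mechanism gives each buyer an allocation $\pi_x\in\{0,1\}$ and charges her a payment $t_x\in\mathbb R$. Her utility is her true value times $\pi_x$, minus $t_x$.

\begin{definition}[IR, non-deficit]
A mechanism is \emph{individually rational} (IR) if a truthful buyer has non-negative utility whatever the others report. It is \emph{non-deficit} if $\sum_x t_x\ge0$ on every profile.
\end{definition}

\subsection{The Sybil Attack and Sybil-Proofness}

Let $\vek\theta$ be any profile in which buyer $i$ is truthful. In an \emph{attack}, she uses a set $\phi=\{i,i_1,\dots,i_k\}$ of identities, where $k\ge0$ and $i_1,\dots,i_k$ are new vertices called \emph{Sybil identities}. Each member of $\phi$ submits any non-negative bid and invites any subset of $\phi\cup r(i)$. All other reports stay as they are, and the resulting profile is $\vek\theta'$. The vertices of $N\cup\{s\}$, including $i$, are called \emph{real}.

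\begin{definition}[SP]
A mechanism is \emph{Sybil-proof} (SP) if, for every such $\vek\theta$, $i$ and $\vek\theta'$,
\[
\sum_{x\in\phi}\bigl(v_i\pi'_x-t'_x\bigr)\;\le\; v_i\pi_i-t_i .
\]
\end{definition}

The case $k=0$ is dominant-strategy incentive compatibility.

\section{Analysis of the Sybil Attack}

A vertex $x$ \emph{dominates} $y\in V$ if every path from $s$ to $y$ contains $x$. Let $\alpha(x)$ be the set of vertices that $x$ dominates, including $x$ itself. The following classical fact is the only result we use without proof.

\begin{theorem}[{\cite[Theorem~1]{LT}}]
There is a tree on $V$ rooted at $s$, the \emph{dominator tree}, in which the subtree rooted at each vertex $x$ has vertex set $\alpha(x)$.
\end{theorem}

The tree path from $s$ to $y$ is the \emph{dominator sequence} of $y$. Every path of $G$ from $s$ to $y$ visits this sequence in order, because each term dominates the next.

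\subsection{Graphical Non-Sybil Agents}

The seller is given a fixed, possibly empty, set $\Gamma_0\subseteq N$ of buyers known to be real. We call $T=(\{s\}\cup r(s)\cup\Gamma_0)\cap V$ the set of \emph{trusted} vertices.

\begin{definition}[\cite{Chen}]
A vertex $z$ is a \emph{meeting point} of two distinct vertices if they have paths to $z$ in $G$ that share only $z$. The set $\Gamma$ of \emph{graphical non-Sybil agents} is the smallest superset of $T$ that contains all meeting points of pairs of its members.
\end{definition}

\subsection{Reachability under an Attack}

For a buyer $x$, define
\begin{align*}
A(x)&=\{w\in V\mid \text{some path from $s$ to $w$ avoids $x$}\},\\
B(x)&=\{w\in V\mid \text{some path from $T$ to $w$ avoids $x$}\}.
\end{align*}
Clearly $A(x)\subseteq B(x)$. For $x\in V$ we have $A(x)=V\setminus\alpha(x)$, so the sets $A(x)$ increase along a dominator sequence.

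\begin{lemma}\label{lem:attack}
Let $\vek\theta'$ arise from $\vek\theta$ by an attack of $i$.
\begin{enumerate}
\item[(a)] A path of $G'$ that starts at a real vertex meets $\phi$, if at all, in a single segment beginning with $i$.
\item[(b)] For every real buyer $x$, a real vertex of $V'$, $A'(x)$ or $B'(x)$ belongs to $V$, $A(x)$ or $B(x)$, respectively.
\item[(c)] $A'(i)=A(i)$. If $i$ is reachable, she has the same dominator sequence in $G$ and $G'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every edge entering $\phi$ ends at $i$, and a path visits $i$ at most once.

(b) Delete the Sybil identities from a path of $G'$ with real endpoints. By (a) they come directly after $i$, and the vertex following them is in $r(i)$. What remains is therefore a path of the original network, with the same endpoints and no new vertex. Apply this first to paths from $s$, which also gives $T'\subseteq T$, and then to paths from $T'$.

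(c) The paths from $s$ that avoid $i$ or end at $i$ are the same in both graphs.
\end{proof}

\section{Sybil Tax Mechanism}

We now recall the mechanism of Chen et al.~\cite{Chen}.

\begin{framed}
\noindent\textbf{Sybil Tax Mechanism (STM)}\\
\rule{\linewidth}{0.5pt}
\begin{enumerate}
\item Let $h$ be the highest bidder among the buyers in $V$, with ties broken by a fixed order on identities. Let $c_0=s,c_1,\dots,c_\ell=h$ be her dominator sequence.
\item The buying price of $c_j$ is $p_j=\maxbid{A(c_j)}$ for $1\le j\le\ell$. Her selling price is $q_j=\maxbid{A(c_j)\cup\beta_j}$ for $1\le j<\ell$, where
\[
\beta_j=\bigcup\bigl\{\alpha(y)\;\big|\; y\in\Gamma\cap(\alpha(c_j)\setminus\alpha(c_{j+1})),\ y\ne c_j\bigr\}.
\]
\item Let $d$ be the least index with $1\le d<\ell$ and $v_{c_d}\ge q_d$, or $d=\ell$ if there is none. Buyer $c_d$ wins the item and pays $p_d$.
\item Each $c_j$ with $1\le j<d$ is a \emph{broker} and receives the reward $q_j-p_j$. Nobody else pays or receives anything.
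\end{enumerate}
\end{framed}

As a running example, take the edges $s\to i$, $i\to y$ and $i\to z$, with $\Gamma_0=\{y\}$ and values $v_i=0$, $v_y=5$, $v_z=10$. The dominator sequence is $s,i,z$, and the prices are $p_1=0$ and $q_1=p_2=5$. So $z$ buys the item for $5$, and $i$ receives $5$ as a broker.

The next lemma removes $\Gamma$ and $\beta_j$ from the rest of the argument.

\begin{lemma}\label{lem:price}
For $1\le j<\ell$, we have $q_j=\maxbid{B(c_j)\cap A(c_{j+1})}$.
\end{lemma}

\begin{proof}
Write $x=c_j$ and $L=\alpha(x)\setminus\alpha(c_{j+1})$. Since $A(c_{j+1})=A(x)\cup L$ and $A(x)\subseteq B(x)$, it suffices to show that $\beta_j=B(x)\cap L$.

If two paths share only their endpoint $z\ne x$, then one of them avoids $x$. Hence $B(x)\cup\{x\}$ is closed under meeting points. It contains $T$, so it contains $\Gamma$. Now let $w\in\alpha(y)$ with $y\in\Gamma\cap L$ and $y\ne x$. In the dominator tree, $y$ lies in the subtree of a child of $x$ other than $c_{j+1}$, so $w\in L$. A path from $s$ to $w$ visits $x$ before $y$, so its part from $y$ onward avoids $x$. As $y\in B(x)$, we get $w\in B(x)$.

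Conversely, let $w\in B(x)\cap L$. Take a path from $T$ to $w$ that avoids $x$, let $y$ be its last vertex in $\Gamma$, and let $P$ be its part from $y$ onward. Then $y\ne x$, and $y\in\alpha(x)$ because otherwise $P$ would put $w$ in $A(x)$. Moreover $y$ dominates $w$: a path from $s$ to $w$ avoiding $y$ would first touch $P$ at a meeting point of $s$ and $y$, which would be a later vertex in $\Gamma$. Since $c_{j+1}$ does not dominate $w$, it does not dominate $y$ either. Thus $y\in L$ and $w\in\beta_j$.
\end{proof}

Because $A(c_j)\subseteq B(c_j)\cap A(c_{j+1})\subseteq A(c_{j+1})$, we have $p_j\le q_j\le p_{j+1}$. The rewards are therefore non-negative, and they telescope:
\begin{equation}\label{eq:tel}
\sum_{a\le j<b}(q_j-p_j)\;\le\;p_b-p_a\qquad(1\le a\le b\le\ell).
\end{equation}
Put $q_\ell=p_\ell$, which is at most $v_h$. Then the winner always bids at least her selling price, while a broker bids less than hers. So a truthful buyer $c_j$ with $1\le j\le d$ has utility
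\begin{equation}\label{eq:util}
\max\{v_{c_j},q_j\}-p_j .
\end{equation}

\begin{theorem}[Main; {\cite[Theorem~2]{Chen}}]\label{thm:main}
For every $\Gamma_0\subseteq N$ and every fixed tie-breaking order, STM is IR, non-deficit and Sybil-proof.
\end{theorem}

The full proof is in Appendix~\ref{app:proof}, and its idea is as follows. By~\eqref{eq:tel}, a profitable attack of $i$ earns at most $v_w-\maxbid{A(i)}$, where the witness $w$ is either $i$ herself or the buyer whose bid sets her last positive reward. Lemmas~\ref{lem:attack} and~\ref{lem:price} show that the item still reaches $i$ when she is truthful, and that her value or her selling price is then at least $v_w$. By~\eqref{eq:util}, the truth pays at least as much as the attack.

\section{Discussion}

\subsection{Comparison}

The proof in~\cite[Appendix~E]{Chen} uses a case analysis over four roles, a merged single-name report, an induction over unions of the sets $\beta_j$, and a submodularity inequality for maxima. Our proof uses none of these. It treats false bids, withheld invitations and Sybil identities together.

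The direct route also settles two delicate points. First, the original proof asserts without argument that withholding invitations shrinks $\beta_j$. This needs care, since the sets $\alpha(y)$ that form $\beta_j$ can grow. If we add the edge $y\to z$ to the running example, then $z$ enters $\alpha(y)$ as soon as $i$ stops inviting $z$. The sets in Lemma~\ref{lem:price} do not have this difficulty.

Second, the original merged report bids the maximum over $\phi$, and it can be worse than the attack it replaces. In the running example, $i$ still earns $5$ after attaching a Sybil leaf that bids $7$. If she bids $7$ herself, she wins an item worth $0$ to her and earns nothing. We compare only with the truthful report, so no merged bid has to be chosen.

\subsection{Ties}\label{sec:ties}

The definition in~\cite{Chen} does not say which of several highest bidders is selected, and the choice cannot be wholly arbitrary. Set $v_y=v_z=10$ in the running example. With any bid below $10$, buyer $i$ has utility $0$ if $h=y$ and utility $10$ if $h=z$. A rule that selects $y$ when she bids $0$ and $z$ when she bids $1$ is thus not even incentive compatible.

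Our proof uses the fixed order once, in Step~3, and only to compare two buyers outside $\phi$. The attacker may therefore place her own identities anywhere in the order. Averaging over all orders shows that uniformly random tie-breaking gives Sybil-proofness in expectation. If $\Gamma_0=\emptyset$, then $B(x)=A(x)$ and all rewards vanish. In that case the witness is always $i$, and the proof works for every tie-breaking rule.

\section{Conclusions}

We have expressed the prices of STM through reachability and deduced its Sybil-proofness, under any fixed tie-breaking order, from one comparison between an attack and the truth. We have not treated the other mechanism of~\cite{Chen}, the Sybil cluster mechanism, which deletes edges in a way that depends on the reports. Does it admit a similar analysis? And can a bound by witnesses help in designing Sybil-proof diffusion auctions for several items?

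\begin{thebibliography}{99}

\bibitem{Chen}
H.~Chen, X.~Deng, Y.~Wang, Y.~Wu and D.~Zhao.
Sybil-proof diffusion auction in social networks.
In \emph{AAMAS}, 2023. Our numbering and comments refer to the preprint arXiv:2211.01984, November 2022.

\bibitem{Cytron}
R.~Cytron, J.~Ferrante, B.~K. Rosen, M.~N. Wegman and F.~K. Zadeck.
Efficiently computing static single assignment form and the control dependence graph.
\emph{ACM Transactions on Programming Languages and Systems}, 13(4):451--490, 1991.

\bibitem{Douceur}
J.~R. Douceur.
The Sybil attack.
In \emph{IPTPS}, 2002.

\bibitem{Guo}
Y.~Guo, D.~Hao, B.~Li, M.~Xiao and B.~Khoussainov.
Strategyproofness and monotone allocation of auction in social networks.
In \emph{IJCAI}, pages 3883--3890, 2025.

\bibitem{LT}
T.~Lengauer and R.~E. Tarjan.
A fast algorithm for finding dominators in a flowgraph.
\emph{ACM Transactions on Programming Languages and Systems}, 1(1):121--141, 1979.

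\bibitem{LHZ}
B.~Li, D.~Hao and D.~Zhao.
Incentive-compatible diffusion auctions.
In \emph{IJCAI}, 2020. arXiv:2001.06975.

\bibitem{CDM}
B.~Li, D.~Hao, D.~Zhao and M.~Yokoo.
Diffusion and auction on graphs.
In \emph{IJCAI}, 2019. arXiv:1905.09604.

\bibitem{IDM}
B.~Li, D.~Hao, D.~Zhao and T.~Zhou.
Mechanism design in social networks.
In \emph{AAAI}, 2017. arXiv:1702.03627.

\bibitem{Xiao}
M.~Xiao, G.~Lin, B.~Khoussainov and Y.~Song.
Characterizations of network auctions and generalizations of VCG.
arXiv:2302.09237, 2023.

\bibitem{Yokoo}
M.~Yokoo, Y.~Sakurai and S.~Matsubara.
The effect of false-name bids in combinatorial auctions: new fraud in internet auctions.
\emph{Games and Economic Behavior}, 46(1):174--188, 2004.

\bibitem{Zhang}
X.~Zhang, Z.~Li, Y.~Cao, Y.~Huang and H.~Wang.
Probabilistic mechanism design in diffusion auctions.
arXiv:2605.17221, 2026.

\end{thebibliography}

\appendix
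\section*{Appendix}
\section{The Proof of the Main Theorem}\label{app:proof}

\begin{mainagain}
For every $\Gamma_0\subseteq N$ and every fixed tie-breaking order, STM is IR, non-deficit and Sybil-proof.
\end{mainagain}

\begin{proof}
A truthful buyer's utility is either zero or given by~\eqref{eq:util}, which is non-negative. By~\eqref{eq:tel}, the revenue $p_d-\sum_{1\le j<d}(q_j-p_j)$ is at least $p_1\ge0$. So STM is IR and non-deficit.

Now let an attack of $i$ yield total utility $U$, and let $u\ge0$ be her truthful utility. Primes refer to the attack. We must show $U\le u$, so we may assume $U>0$. Let $c'_b$ be the last member of $\phi$ in the dominator sequence of $h'$ that receives the item or a positive reward. This sequence lies in order on a path from $s$, so by Lemma~\ref{lem:attack}(a) its members in $\phi$ form one block, beginning with $c'_a=i$ for some $a\le b$. By Lemma~\ref{lem:attack}(c), $p'_a$ equals $p:=\maxbid{A(i)}$.

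\medskip\noindent
\textbf{Step 1: there is a witness $w\in V$ with $U\le v_w-p$.}
By~\eqref{eq:tel}, the rewards of $c'_a,\dots,c'_{b-1}$ total at most $p'_b-p$. If $c'_b$ is the winner, then $U\le v_i-p$, and we take $w=i$.

Otherwise $c'_b$ is a broker with $q'_b>p'_b$, and $U\le q'_b-p$. By Lemma~\ref{lem:price}, $q'_b$ is the bid of some
\[
w\in B'(c'_b)\cap A'(c'_{b+1}).
\]
Take a path from $T'$ to $w$ that avoids $c'_b$. Since $q'_b>p'_b$, we have $w\notin A'(c'_b)$, so the whole path lies strictly below $c'_b$ in the dominator tree of $G'$. It therefore avoids $c'_a=i$, and by Lemma~\ref{lem:attack}(a) it avoids all of $\phi$. Hence $w$ is real, $q'_b=v_w$, and $w\in B(i)$ by Lemma~\ref{lem:attack}(b).

\medskip\noindent
\textbf{Step 2: the item reaches the truthful $i$, and $u=\max\{v_i,q_a\}-p$.}
As $U>0$, we have $v_h\ge v_w>\maxbid{A(i)}$, so $i$ dominates $h$ in $G$. By Lemma~\ref{lem:attack}(c), $c_j=c'_j$ for all $j\le a$. Let $1\le j<a$. The set $B'(c_j)\cap A'(c_{j+1})$ lies in $A'(i)=A(i)$, so it contains no member of $\phi$. Lemmas~\ref{lem:attack}(b) and~\ref{lem:price} then give $q'_j\le q_j$. Since $c_j$ is a broker under the attack, $v_{c_j}<q'_j\le q_j$. Thus $a\le d$, and~\eqref{eq:util} applies to $c_a=i$.

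\medskip\noindent
\textbf{Step 3: $v_w\le\max\{v_i,q_a\}$.}
Suppose $v_w>v_i$. Then we are in the broker case of Step~1. Also $h\ne i$, so $c=c_{a+1}$ exists. It suffices to show that $w\in A'(c)$, for then $w\in B(i)\cap A(c)$ by Step~1 and Lemma~\ref{lem:attack}(b), and $v_w\le q_a$ by Lemma~\ref{lem:price}. This is trivial if $c\notin V'$, so let $c\in V'$.

We first check that $h'=h$. A path of $G$ from $s$ to $h$ visits $i$ before $c$, so its part from $c$ onward survives the attack, and $h\in V'\setminus\phi$. By the choice of $b$, the block of $\phi$ ends before the winner, so $h'\notin\phi$, and $h'\in V$ by Lemma~\ref{lem:attack}(b). Thus $h$ and $h'$ both take part in both runs with unchanged bids, and the fixed order gives $h'=h$.

Since $h\notin A(c)$, Lemma~\ref{lem:attack}(b) gives $h'\notin A'(c)$, that is, $c=c'_m$ for some $m$. As $c$ is neither among $c_0,\dots,c_a$ nor in $\phi$, we have $m>b$. Hence $w\in A'(c'_{b+1})\subseteq A'(c)$, as required.

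\medskip
The three steps give $U\le v_w-p\le\max\{v_i,q_a\}-p=u$.
\end{proof}

\end{document}
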